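# The Worst-Case Partition Capacity of Very Noisy Boolean Multiaccess Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Out of $N$ users, $K$ are active. They send fixed codewords of length $T$ over a noisy Boolean OR channel, and must use the common output to place themselves in $K$ different groups. For fixed $K$ and $N\to\infty$, we study the largest rate $R_K$, measured by $(\log N)/T$, at which the error can vanish for *every* active set. Let $1<w<\infty$ be the factor by which a transmission raises the probability of the output 1. We prove that $R_K\le\gamma_K\log w$, where $\gamma_K=(K-1)^{K-1}/K^K$, and that the ratio of the two sides tends to one as $w\to1$. For $K=2$ and a false-alarm probability of at least $1/2$, we find the capacity exactly: $R_2=\log\frac{2}{1+w^{-1/2}}$. A formula of the same form holds for two users on the ternary collision channel with symmetric noise. When Boolean outputs are flipped with probability $1/2-\Delta$ and $\Delta\to0$, $R_K$ has order $\Delta$, whereas the Shannon capacity, which limits group testing, has order $\Delta^2$. Partitioning can therefore beat group testing by an unbounded factor, even for worst-case active sets.

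**Index Terms:** partition information, noisy Boolean channel, maximal error, symmetry breaking, group testing.

## I. Introduction

Users who share a channel must agree on an order of access. They can do so by learning each other's identities, but an order carries much less information than a list of identities. This paper measures how much channel time that difference is worth.

**The Partition Problem:** An unknown set of $K$ users out of $N$ is active. Each active user sends a binary word assigned to it in advance. From the output, all users compute the same partition of the population into $K$ groups, and succeed if each group contains one active user. Wu, Wei, Wang, Vaidyanathan and Yuan [1], [2] posed this problem. They asked for the least number $T$ of slots, over all codes, that serves every active set as $N\to\infty$.

**The Channel:** A slot is *busy* if some active user sends 1, and *idle* otherwise. Independently across slots, an idle slot reads 1 with probability $q_{10}$ and a busy slot reads 0 with probability $q_{01}$. Unless the channel is useless, we can relabel outputs so that $q_{10}+q_{01}<1$. We assume this, and $q_{10}>0$, throughout. Put
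$$w=\frac{1-q_{01}}{q_{10}},\qquad \kappa=w^{-1/2},\qquad \gamma_K=\max_{0\le p\le1}p(1-p)^{K-1}=\frac{(K-1)^{K-1}}{K^K}.$$

**Approach and Main Results:** Let $R_K$ be the largest limiting value of $(\log N)/T$ with vanishing maximal error. We prove the following.

1. For every fixed $K\ge2$, $R_K=(1-o(1))\gamma_K\log w$ as $w\to1$, uniformly over channels.
2. If $q_{10}\ge1/2$, then $R_2=\log\frac2{1+\kappa}$.
3. If $q_{10}=q_{01}=1/2-\Delta$, then $1+\Delta\le e^{R_2}\le1+\Delta+O(\Delta^3)$.

These rates can exceed the Shannon capacity of the channel. The reason is that users need not decode whole codewords. It suffices that they agree on one small portion in which they differ, and they can wait for a portion in which the noise was exceptionally favorable. The converse weights pairs of users so that, for every output, the likelihoods form a positive semidefinite matrix. No partition separates more than half the weight of such a matrix.

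**Prior Work:** Hajek [3] studied the information contained in a separating partition, and Kang and Yu [4] the feedback needed to announce one. Wu et al. [1] analyzed Bernoulli random codes on the noisy channel, for $K=2$ and average error. Their necessary condition concerns only that ensemble under their suboptimal decoding rule. We know of no earlier capacity result for worst-case partitioning.

The closest recent work is by Zhang, Combes and Yang [5], who bound the error exponent of symmetry breaking among anonymous users with private randomness. Their converse compares the true law with one under which the users' views are conditionally i.i.d., an idea related to ours. Their interactive schemes can beat name decoding. Our users, in contrast, are deterministic, non-adaptive and adversarially chosen.

Rates above Shannon capacity are known for identification [6], including deterministic identification over multiaccess channels [7]. There the receiver is given a candidate to test. Decoders that may abstain go back to Forney [8], and conditioning on a conclusive outcome is studied as postselected communication in [9]. Our error probability involves no such conditioning. We borrow Tolhuizen's coset construction [10] in Theorem 1(b), and the grouping of coordinates of Alon et al. [11] in Theorem 2. Semidefinite product kernels are a classical tool, used by Jelinek [12] and Lovász [13].

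Section II gives the model and Section III the basic decoder. Sections IV and V state the sufficient and necessary conditions. Section VI compares them with group testing, and Section VII concludes. The main proofs are in the appendices.

## II. System Model

### A. Formulation

Logarithms are natural, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. We write $|a|$ for Hamming weight and $W(y|u)$ for the probability of output word $y$ when the noiseless word is $u$.

A code consists of words $x_1,\dots,x_N\in\{0,1\}^T$ and a decoder $g:\{0,1\}^T\to[K]^N$. For an active set $\mathcal G$, the output $y$ has law $W(\cdot|\bigvee_{i\in\mathcal G}x_i)$, and user $i$ joins group $g(y)_i$. Define
$$P_{\max}=\max_{|\mathcal G|=K}\Pr(\text{two users of }\mathcal G\text{ join the same group}).$$
A rate $R$ is *achievable* if there are codes for all large $N$ with $P_{\max}\to0$ and $\liminf(\log N)/T\ge R$. The *partition capacity* $R_K$ is the supremum of the achievable rates.

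*Remark 2.1:* Maximal error is what makes $\log N$ the right scale. For average error any $T\to\infty$ suffices, as shown in [2] without noise. With noise, one can distribute the words of a group-testing code for $N_0$ users evenly among all users, and let $N_0$ grow slowly.

### B. Tools for Code Construction

By a diagonal argument, it suffices to reach each fixed error target for all large $N$. Deleting users handles intermediate values of $N$.

*Public seed.* The decoder may use a random seed, independent of the noise, that takes $T^{O(1)}$ values. To remove the seed, append $\lceil\sqrt T\rceil$ slots in which nobody transmits. Each outcome of these slots has probability $e^{-\Omega(\sqrt T)}$. Grouping outcomes therefore reproduces the law of the seed within total variation $o(1)$. The uniform variables used below are compared with only finitely many thresholds, so they count as finite-valued.

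*Outer codes.* Over an alphabet of size $M$, a ball of radius $\delta n$ contains at most $2^nM^{\delta n}$ words of length $n$. Greedy selection gives a code with distance at least $\delta n$ and size at least
$$2^{-n}M^{(1-\delta)n}.\tag{1}$$

## III. A Rare-Block Approach for Decoding

Let $K=2$. For $a,b,c\in\{0,1\}^r$, define
$$F(a,b,c)=\frac{W(a\vee c\,|\,a\vee b)}{W(a\vee c\,|\,a\vee c)}.$$
This measures how easily noise convinces a user holding $a$ that its partner holds $c$, when the partner really holds $b$. Call $\mathcal A\subseteq\{0,1\}^r$ *$\eta$-separating* if
$$\sum_{c\in\mathcal A\setminus\{a,b\}}F(a,b,c)\le\eta\quad\text{for all }a,b\in\mathcal A,\text{ including }a=b.\tag{2}$$

**Lemma 1.** *Suppose that for every $\eta\in(0,1)$ there are $\eta$-separating sets of arbitrarily large length $r$ and size at least $e^{Rr}$. Then $R_2\ge R$.*

*Proof.* Fix $\delta\in(0,1)$. Give the users the words of an outer code (1) over the alphabet $\mathcal A$, so that each sends $n$ blocks of length $r$. The rate is at least $(1-\delta)R-(\log2)/r$.

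Let $\theta=\min_{u\in\{0,1\}^r}W(u|u)>0$. The seed specifies $J$ independent trials. Each consists of a uniformly chosen block and a uniform $U\in[0,1]$. Let $y$ be the output in that block. A user with symbol $a$ there *fires* if
$$U\le\theta/W(y|y)\quad\text{and}\quad y=a\vee c\ \text{ for some }c\in\mathcal A\setminus\{a\}.$$
Such a $c$ is unique by (2), because $a\vee b=a\vee c$ implies $F(a,b,c)=1$. At its first firing, the user joins group 1 if $a$ precedes $c$ lexicographically, and group 2 otherwise. A user that never fires joins group 1.

If the active symbols in the block are $a$ and $b$, the first user fires with a given $c$ with probability $\theta F(a,b,c)$. Call the trial *good* if $a\ne b$ and the first user fires with $c=b$. The second user then fires with $c=a$, so their decisions are opposite. A trial is good with probability at least $\delta\theta$. By (2), the probability that someone fires in a trial that is not good is at most $2\eta\theta$.

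The chosen blocks are distinct except with probability $J^2/n$. Up to that error the trials are i.i.d., so
$$P_{\max}\le 2\eta/\delta+(1-\delta\theta)^J+J^2/n.$$
Choose $\delta$ small, then $\eta$ small, and then $r$, $J$ and $n$ large, in this order. ∎

## IV. Main Results: Sufficient Conditions

Put $\nu=q_{01}/(1-q_{10})$ and $\lambda=\max\{\kappa^2,\nu\}$. Both are less than one.

**Theorem 1.** *Let $K=2$.*

*(a) If $q_{10}\ge1/2$, then $R_2\ge\log\frac2{1+\kappa}$.*

*(b) For every channel considered here, $R_2\ge\log\big(\frac12+\frac1{1+\lambda}\big)$. In particular, $R_2\ge\log(\frac32-q)$ when $q_{10}=q_{01}=q$.*

Appendix A constructs the separating sets that Lemma 1 requires.

**Theorem 2.** *For each $K\ge2$ there is a constant $c_K$, depending only on $K$, such that for all $0<\alpha\le\log w$,*
$$R_K\ge\gamma_K\,\alpha\,(1-c_K\alpha^{1/3}).$$

The proof is in Appendix B. It adds two ideas to Lemma 1.

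1) *Layered symbols.* A false symbol is exposed only in slots that all active users leave idle. For independent words of density $p$, these form a fraction $p(1-p)^K$ of a block, whereas we need $p(1-p)^{K-1}$. We therefore build each word as a union of sparse layers along a path in a tree. A layer is decoded only by users who have not yet been separated. Such users share their earlier layers, so more slots are idle. Summing over the layers recovers the missing factor.

2) *Windows and counts.* For $K\ge3$ and an outer code of high rate, there may be no block in which all users differ. We decode a bounded set of blocks, called a window, instead. Additional slots let users check which symbols belong together and how many users hold them. The length of these slots is a multiple of $\log N$ that is small compared with $1/\alpha$, so they cost little.

## V. Necessary Conditions for All Codes

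**Theorem 3.** *Suppose that a code has $P_{\max}\le\varepsilon<1/2$, and put $A_\varepsilon=(2-2\varepsilon)/(1-2\varepsilon)$.*

*(a) If $K=2$, then $N\le A_\varepsilon\big(\frac2{1+\kappa}\big)^T$.*

*(b) For every $K\ge2$ and $N>K^2$,*
$$\log(N-K+2)\le\frac{\gamma_KT\log w}{1-K^2/N}+\log A_\varepsilon.$$

The proof is in Appendix C. Together, the three theorems give the capacity statements.

**Corollary 1.** *For every $K\ge2$,*
$$\gamma_K\log w\,\big(1-c_K(\log w)^{1/3}\big)\le R_K\le\gamma_K\log w.$$
*If $q_{10}\ge1/2$, then $R_2=\log\frac2{1+\kappa}$.*

In the last case, every larger rate forces $\liminf P_{\max}\ge1/2$, which is the error of a random partition. The formula is the cutoff rate of a binary-input channel with Bhattacharyya parameter $\kappa$.

*Remark 5.1:* The formula for $R_2$ fails at low noise. If three users have equal pairwise ORs, their three pairs induce one output law, and each partition fails on at least one of the pairs. So if $P_{\max}<1/3$, each word is used at most twice and the complements of the words contain no sunflower with three petals. Naslund and Sawin [14] bound such families by $(3/2^{2/3})^{T+o(T)}$. Hence $R_2<\log\frac2{1+\kappa}$ when $\kappa<0.058$.

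This obstruction disappears under the ternary feedback used in conflict resolution.

**Proposition 1.** *Let $K=2$ and $0<q<1/3$. Suppose that each slot reports the number of transmitters (0, 1 or 2) correctly with probability $1-2q$, and reports each wrong value with probability $q$. Then the partition capacity is $\log\frac2{1+\kappa}$ with $\kappa=q/(1-2q)$.*

The proof is in Appendix D.

## VI. Comparison

Let $C$ be the Shannon capacity of the binary noise channel. By Fano's inequality, group testing has rate at most $C/K$, even under average error.

Take symmetric noise $q=1/2-\Delta$, the case plotted in [1]. As $\Delta\to0$, we have $\log w\sim4\Delta$ and $C\sim2\Delta^2$. Corollary 1 gives
$$R_K\sim4\gamma_K\Delta\sim\gamma_K\sqrt{8C}.$$
Since $K\gamma_K>1/e$, group testing needs at least $(2/e-o(1))/\Delta$ times as many slots as worst-case partitioning, for every fixed $K$.

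For $K=2$, Theorems 1(b) and 3(a) give
$$1+\Delta\le e^{R_2}\le1+\frac{2\Delta}{1+\sqrt{1-4\Delta^2}}=1+\Delta+\Delta^3+O(\Delta^5).$$
The table lists the bounds in bits per slot.

| $q$ | Lower bound on $R_2$ | Upper bound on $R_2$ | $C$ | Group-testing bound $C/2$ |
|---|---|---|---|---|
| 0.10 | 0.4854 | 0.5850 | 0.5310 | 0.2655 |
| 0.20 | 0.3785 | 0.4150 | 0.2781 | 0.1390 |
| 0.30 | 0.2630 | 0.2735 | 0.1187 | 0.0594 |
| 0.40 | 0.1375 | 0.1388 | 0.0290 | 0.0145 |
| 0.45 | 0.0704 | 0.0706 | 0.0072 | 0.0036 |

## VII. Conclusion

We have determined the worst-case partition capacity to first order as $w\to1$ for every fixed $K$, and exactly for $K=2$ when $q_{10}\ge1/2$. In both cases it depends on the channel only through the likelihood ratio $w$.

The constructions are asymptotic. They use a number of blocks exponential in the block length $r$, so $N$ is doubly exponential in $r$. We have not determined how much of the gain survives at moderate $N$. The exact capacity also remains open for symmetric Boolean noise, for low noise, and for $K\ge3$.

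## Appendix A: Proof of Theorem 1

The quantity $F(a,b,c)$ is a product over slots. A slot contributes $\kappa^2$ if $(a_t,b_t,c_t)=(0,0,1)$, contributes $\nu$ if $(a_t,b_t,c_t)=(0,1,0)$, and contributes 1 otherwise. Let $d_a(b,c)$ count the disagreements of $b$ and $c$ among the zeros of $a$. Then
$$F(a,b,c)\le\lambda^{d_a(b,c)}.\tag{3}$$
Fix $\eta\in(0,1)$.

### A. Part (a)

Put $R^*=\log\frac2{1+\kappa}$. The hypothesis $q_{10}\ge1/2$ is used twice. First, $\kappa^2\ge1/2$, so $R^*<\frac14\log2$. Second,
$$1-\nu=\frac{1-q_{10}-q_{01}}{1-q_{10}}\ge\frac{1-q_{10}-q_{01}}{q_{10}}=\kappa^{-2}-1\ge\kappa^{-1}-\kappa.\tag{4}$$

Let $r$ be even and let $|a|=|b|=r/2$. The sum of $\kappa^{|a|-|c|}F(a,b,c)$ over all $c\in\{0,1\}^r$ factors over slots. The factor is $\nu+\kappa^{-1}$ when $(a_t,b_t)=(0,1)$, and $1+\kappa$ otherwise. By (4), the sum is at most $(1+\kappa)^r$. Since $\binom r{r/2}\ge2^r/(r+1)$, a uniformly random $c$ of weight $r/2$ satisfies
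$$\mathbb E\,F(a,b,c)\le(r+1)e^{-R^*r}.\tag{5}$$
For $0<\beta<1/4$, counting words also gives
$$\Pr(d_a(b,c)<\beta r)\le(r+1)\,2^{-r/2}e^{rh(2\beta)/2}.\tag{6}$$

Fix $0<R<R^*$, and choose $\beta$ with $4R+h(2\beta)<\log2$. Draw $M=2\lceil e^{Rr}\rceil$ independent uniform words $a_1,\dots,a_M$ of weight $r/2$. Call $i$ *bad* if $d_{a_i}(a_j,a_k)<\beta r$ for some $j$ and some $k\notin\{i,j\}$, where $j=i$ is allowed. By (6) and a union bound, each $i$ is bad with probability $o(1)$. Thus at most half the indices are bad, with probability $1-o(1)$.

Next, condition on $a_i$ and $a_j$, and consider
$$S_{ij}=\sum_{k\notin\{i,j\}}F(a_i,a_j,a_k)\,\mathbf 1\big(d_{a_i}(a_j,a_k)\ge\beta r\big).$$
The summands are independent. By (3) they lie in $[0,B]$ with $B=\lambda^{\beta r}$, and by (5) their total mean $\mu$ is $o(1)$, uniformly in $a_i,a_j$. The inequality $e^x\le1+2x$ on $[0,1]$ yields
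$$\Pr(S_{ij}>\eta)\le e^{-\eta/B}\,\mathbb E\,e^{S_{ij}/B}\le e^{-(\eta-2\mu)/B}.$$
This is doubly exponentially small in $r$. So all $M^2$ sums are at most $\eta$, with probability $1-o(1)$.

Take an outcome with both properties and delete the bad indices. The remaining words are distinct, since $a_k=a_i$ with $k\ne i$ would make $i$ bad. For a remaining $i$, every indicator in $S_{ij}$ equals one. We obtain an $\eta$-separating set of size at least $e^{Rr}$, and Lemma 1 applies.

### B. Part (b)

Fix a weight $k$. Let $m$ be the least integer with $2^{-m}2^k(1+\lambda)^{r-k}\le\eta/2$, and let $H$ be a uniformly random $m\times r$ matrix over $\mathbb F_2$. For a word $a$ of weight $k$, put
$$S(a)=\sum_{u\ne0:\ Hu=0}\lambda^{d_a(0,u)}.$$
Each nonzero $u$ lies in the kernel with probability $2^{-m}$, so $\mathbb E\,S(a)\le\eta/2$. Hence, for some $H$, at least half of the words of weight $k$ have $S(a)\le\eta$.

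Let $\mathcal A$ be a largest class of these words with a common value of $Ha$. For $b\in\mathcal A$, the words $b\oplus c$ with $c\in\mathcal A\setminus\{b\}$ are distinct nonzero kernel vectors. By (3), $\mathcal A$ is $\eta$-separating. Moreover,
$$|\mathcal A|\ge2^{-m-1}\binom rk\ge\frac\eta8\binom rk2^{-k}(1+\lambda)^{-(r-k)}.$$
By the binomial theorem, some $k$ makes this at least $\frac\eta{8(r+1)}\big(\frac12+\frac1{1+\lambda}\big)^r$. Lemma 1 gives the bound. For symmetric noise, $1/(1+\lambda)=1-q$. ∎

## Appendix B: Proof of Theorem 2

Set $L=\lfloor(32K^2\alpha)^{-1/3}\rfloor$, $\delta=1/L$ and $D=2K^2L$. We may assume $L\ge3$, since otherwise a large $c_K$ makes the claim trivial. Define $p$ by $(1-p)^L=1-1/K$, and put
$$\rho_l=p(1-p)^{KL+K-l},\qquad l\in[L].$$
We have $p\ge1/(KL)$ and $(1-p)^{KL}\ge1/4$. These bounds and a geometric sum give
$$\rho_l\ge\frac1{16KL},\qquad\sum_{l=1}^L\rho_l=(1-p)^K\gamma_K\ge(1-2\delta)\gamma_K.\tag{7}$$
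For a block length $r$, let
$$M_l=\lfloor e^{(1-\delta)\rho_l\alpha r}\rfloor,\qquad M=M_1\cdots M_L\le e^{\alpha r/4}.$$
The channel, $K$ and $\alpha$ stay fixed. We will choose $r$, then a number of trials $J$, and then the number of blocks $n$, each sufficiently large.

### A. Layered Symbols

A *symbol* is a sequence in $[M_1]\times\dots\times[M_L]$. We assign a set $B_\sigma\subseteq[r]$ to each nonempty prefix $\sigma$. The word of a symbol is the indicator of the union of the sets of its $L$ prefixes.

**Lemma 2.** *For large $r$, the sets can be chosen with the following property. Take any $K$ symbols, repetitions allowed, and let $Z$ be the union of the supports of their words. Suppose that at least two of them begin with a prefix $\sigma$ of length $l-1$, where $l\in[L]$. Let $\Phi\subseteq[M_l]$ have at most $K$ elements, and suppose that none of the symbols begins with $\sigma s$ for any $s\in\Phi$. Then*
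$$\Big|\Big(\bigcup_{s\in\Phi}B_{\sigma s}\Big)\setminus Z\Big|\ge(1-\delta)\,|\Phi|\,\rho_l\,r.$$

*Proof.* Put each slot in each set independently with probability $p$. The $K$ symbols have at most $KL-l+1$ distinct nonempty prefixes, and none is of the form $\sigma s$ with $s\in\Phi$. If $j=|\Phi|\ge1$, a slot is therefore counted with probability at least
$$\big(1-(1-p)^j\big)(1-p)^{KL-l+1}\ge jp(1-p)^{K-1}(1-p)^{KL-l+1}=j\rho_l.$$
By the Chernoff bound and (7), the required inequality fails with probability at most
$$e^{-\delta^2\rho_lr/2}\le e^{-r/(32KL^3)}\le e^{-K\alpha r}.$$
There are at most $KL\,M^{2K}\le KL\,e^{K\alpha r/2}$ choices of the symbols, $\sigma$ and $\Phi$. A union bound finishes the proof. ∎

### B. Counting Codes

**Lemma 3.** *There is a constant $c$, depending only on $K$, with the following property. Let $V$ be a finite set of values, each carrying a key, and let $\ell\ge c\log(2|V|)$. The values can be given words of length $\ell$ so that, for every nonempty $A\subseteq V$ with $|A|\le K$ and every key $k$, the number of elements of $A$ with key $k$ can be computed from $k$ and the noisy OR of the words of $A$. The error probability of each such query is at most $4e^{-c'\ell}$, where $c'>0$ depends only on $K$ and the channel.*

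*Proof.* Choose independent uniformly random subsets $P_k$ and $Q_v$ of $[\ell]$, for all keys $k$ and values $v$. A value $v$ with key $k$ transmits on $P_k\cap Q_v$.

Fix $A$ and $k$, and let $j$ be the desired count. Let $\beta\ge2^{-K}$ be the probability that the elements of $A$ with other keys are all silent in a given slot. A slot is idle and outside $P_k$ with probability $f_0=\beta/2$. It is idle and inside $P_k$ with probability $f_1=2^{-j}\beta/2$. Both numbers are at least $4^{-K}/2$.

Let $\tau=4^{-K}/40$. By Hoeffding's inequality, both empirical frequencies are within $\tau$ of these values, except with probability $4e^{-2\tau^2\ell}$. There are at most $|V|^{K+1}$ pairs $(A,k)$. For large $c$, one choice of the sets therefore works for all pairs. Fix that choice.

The variable $(1-q_{01}-y_t)/(1-q_{01}-q_{10})$ has mean 1 in an idle slot and mean 0 in a busy slot. Sum it outside and inside $P_k$, and divide by $\ell$. By Hoeffding's inequality again, the results are within $2\tau$ of $f_0$ and $f_1$, except with probability $4e^{-c'\ell}$. Their ratio is then within a factor $11/9<\sqrt2$ of $2^j$, which determines $j$. ∎

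### C. The Code

For each $l$, take an outer code (1) in $[M_l]^n$. A user is an $L\times n$ array whose row $l$ belongs to the $l$th outer code. In block $t$, the user sends the word of its column $t$.

Choose $n$ *windows*, each a $D$-element subset of $[n]$, such that:

- every set of at least $\delta n$ blocks is missed by fewer than $n/K^2$ windows;
- at most $2(1+D^2)n$ ordered pairs of windows intersect.

Independent uniform windows have both properties with positive probability for large $n$. Indeed, a window misses a given set of at least $\delta n$ blocks with probability at most $e^{-2K^2}$, so the first property fails with probability at most $2^n\cdot2^ne^{-2n}=o(1)$. The second holds with probability at least $1/2$ by Markov's inequality.

Call a window $\omega$ *faithful* for the active set if, for every $l$, any two active users whose first $l$ rows agree on $\omega$ have identical first $l$ rows. For each pair of active users, consider the first row in which they differ. It has at least $\delta n$ disagreements. A window that meets these disagreements for every pair is faithful. Hence more than half of the windows are faithful.

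For each window $\omega$, for $\omega=[n]$ as well, and for each $l\in[L]$, append two codes from Lemma 3, each of length $\lceil c\log(2M^{|\omega|})\rceil$:

1. In the first, a user's value is its first $l$ rows on $\omega$, and all values have the same key.
2. In the second, a user's value is its whole array on $\omega$, and the key is the first $l$ rows on $\omega$.

A window is faithful exactly when its $L$ counts of the first kind equal those of $[n]$. On $[n]$ and on faithful windows, distinct active users have distinct arrays, so codes of the second kind count users.

For large $r$, the total length satisfies
$$T\le nr\big(1+cL(D+1)\alpha\big)=nr\big(1+O_K(\delta)\big).$$
By (1), $\log N\ge(1-\delta)n\log M-Ln\log2$. With (7), this gives, for large $r$,
$$\frac{\log N}T\ge\big(1-O_K(\delta)\big)\gamma_K\alpha.\tag{8}$$
The implied constants do not depend on the channel, and $\delta=O_K(\alpha^{1/3})$.

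### D. The Decoder

A *class of depth $l$* is a maximal nonempty set of active users with identical first $l$ rows. The class of depth 0 has size $K$, and classes of depth $L$ are single users. Each user obtains the sizes of its own classes from the counting codes on $[n]$.

For each level $l$, the seed supplies $J$ independent trials. A trial consists of a uniform window $\omega$, a uniform $U\in[0,1]$, and a uniformly chosen nonempty set $\Lambda\subseteq[M_l]^\omega$ of at most $K$ vectors. The set $\Lambda$ is a guess at the restrictions of row $l$ to $\omega$ that occur in a class. Let $\Pi$ be the number of possible guesses, which is the same for all windows.

Consider a user whose class of depth $l-1$ has size $m\ge2$. Let $\sigma_t$ be the first $l-1$ entries of its column $t$, and put
$$\sigma=(\sigma_t)_{t\in\omega},\qquad E_t=\bigcup_{v\in\Lambda}B_{\sigma_tv_t}\quad(t\in\omega).$$
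The user *accepts* the trial if both of the following tests are passed.

- **Test A.** For each $t\in\omega$, block $t$ reads 1 throughout $E_t$. In addition, $U\le(1-q_{01})^{Dr-\sum_t|E_t|}$.
- **Test B.** The counting codes report that $\omega$ is faithful, and that the keys $(\sigma,v)$ for $v\in\Lambda$ have positive counts with sum $m$.

Each user keeps an offset, initially zero. At the first accepted trial of level $l$, it adds the counts of those $v\in\Lambda$ that lexicographically precede its own row $l$ on $\omega$. It skips the level if $m<2$ or if no trial is accepted. Its group is its final offset plus one, capped at $K$.

### E. The Error Probability

Fix an active set. Its users make a bounded number of queries on $[n]$, and all answers are right with probability tending to one as $n\to\infty$. These queries use their own slots, so we may treat their answers as exact. The $J$ windows of a level are pairwise disjoint except with probability $O(J^2/n)$. Up to this error, we may treat the trials of a level as i.i.d.

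Fix a class of depth $l-1$ and size $m\ge2$. All its members run identical tests. Let $\Lambda^*$ be the set of restrictions of their rows $l$ to $\omega$. Test B makes at most $L+K$ queries on $\omega$. By Lemma 3, for any $\omega$ and $\Lambda$, some answer is wrong with probability at most $e_r$, where $e_r\to0$ as $r\to\infty$. If all answers are right, Test B is passed exactly when $\omega$ is faithful and $\Lambda=\Lambda^*$.

Call an accepted trial *good* if all its answers are right, and *bad* otherwise. A good trial tells the class the sizes of its subclasses of depth $l$, in a common order.

Let $Z_t$ be the set of busy slots of block $t$, and let $\theta=(1-q_{01})^{Dr}$. Given $\omega$ and $\Lambda$, Test A is independent of the answers, and it is passed with probability
$$\theta\,w^{-\sum_{t\in\omega}|E_t\setminus Z_t|}.\tag{9}$$
This equals $\theta$ when $\Lambda=\Lambda^*$. Hence
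$$\Pr(\text{good})\ge\frac{\theta(1-e_r)}{2\Pi}.\tag{10}$$

We now sum (9) over all $\Lambda$, for a fixed $\omega$. Let $S_t$ be the set of $s$ such that some active user's column $t$ begins with $\sigma_ts$. Put $\Phi_t=\{v_t:v\in\Lambda\}\setminus S_t$. Both sets have at most $K$ elements. At least two active columns begin with $\sigma_t$, so Lemma 2 and $w\ge e^\alpha$ give
$$w^{-|E_t\setminus Z_t|}\le e^{-(1-\delta)\rho_l\alpha r|\Phi_t|}\le M_l^{-|\Phi_t|}.$$
Given the sets $\Phi_t$, the guess $\Lambda$ is a subset of $\prod_t(S_t\cup\Phi_t)$, which leaves at most $2^{(2K)^D}$ possibilities. There are at most $M_l^j$ sets $\Phi_t$ of size $j$. Consequently,
$$\sum_\Lambda w^{-\sum_t|E_t\setminus Z_t|}\le\Gamma:=2^{(2K)^D}(K+1)^D.$$
The constant $\Gamma$ does not depend on $r$. A bad trial requires both Test A and a wrong answer, so
$$\Pr(\text{bad})\le\frac{\theta\,\Gamma e_r}\Pi.\tag{11}$$

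By (10) and (11), the first accepted trial exists and is good, except with probability at most
$$\frac{2\Gamma e_r}{1-e_r}+\Big(1-\frac{\theta(1-e_r)}{2\Pi}\Big)^J.$$
This is as small as we wish once $r$, and then $J$, are large. The bound is uniform over active sets, and at most $KL$ classes must be handled.

Suppose that the first accepted trial is good for all these classes. By induction on the depth, the members of a class of size $m$ share an offset $o$, and the intervals $\{o+1,\dots,o+m\}$ of the classes at one depth partition $[K]$. At depth $L$, the active users therefore have distinct groups. The seed takes $n^{O(1)}$ values and can be removed as in Section II-B. With (8), this proves the theorem. ∎

## Appendix C: Proof of Theorem 3

### A. A Semidefinite Inequality

Fix a set $I$ of $K-2$ users. Let $x_I$ be the OR of their words, and let $V$ be the set of the other $N'=N-K+2$ users. Let $d_I(i,j)$ count the disagreements of $x_i$ and $x_j$ among the zeros of $x_I$. We claim that
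$$\Sigma_I:=\sum_{i,j\in V}\kappa^{d_I(i,j)}\le A_\varepsilon N'.\tag{12}$$

For each output $y$, define a matrix on $V\times V$, diagonal included, by
$$G_y(i,j)=\kappa^{d_I(i,j)}\,W(y\,|\,x_i\vee x_j\vee x_I).$$
It is an entrywise product of one matrix per slot. A slot in which $x_I$ is 1 contributes a nonnegative constant. Any other slot $t$ contributes the $(x_{i,t},x_{j,t})$ entry of
$$\begin{pmatrix}W(y_t|0)&\kappa W(y_t|1)\\ \kappa W(y_t|1)&W(y_t|1)\end{pmatrix}.$$
This matrix is positive semidefinite, because $W(y_t|0)\ge\kappa^2W(y_t|1)$ for both values of $y_t$. By the Schur product theorem, $G_y$ is positive semidefinite.

If $g(y)$ puts the users of $I$ in distinct groups, let $u$ and $v$ be the indicator vectors in $V$ of the two remaining groups. Otherwise let $u=v=0$. The ordered pairs $(i,j)$ with $i\ne j$ for which $g(y)$ separates $I\cup\{i,j\}$ have total weight
$$2u^\top G_yv\le\tfrac12(u+v)^\top G_y(u+v)\le\tfrac12\sum_{i,j}G_y(i,j).$$
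The first inequality follows from $(u-v)^\top G_y(u-v)\ge0$. The second holds because the entries are nonnegative and $u,v$ have disjoint supports.

Now sum over $y$. Each active set $I\cup\{i,j\}$ succeeds with probability at least $1-\varepsilon$, so
$$(1-\varepsilon)(\Sigma_I-N')\le\Sigma_I/2.$$
This is (12).

### B. Part (a)

Here $I$ is empty. With $\chi_{i,t}=(-1)^{x_{i,t}}$,
$$\kappa^{d_I(i,j)}=\prod_{t=1}^T\Big(\frac{1+\kappa}2+\frac{1-\kappa}2\chi_{i,t}\chi_{j,t}\Big).$$
Expand the product and sum over $i$ and $j$. Each term becomes a nonnegative multiple of a square. Keeping only the constant term gives $\Sigma_I\ge N^2\big(\frac{1+\kappa}2\big)^T$. Part (a) follows from (12).

### C. Part (b)

Let $p_t$ be the fraction of users with $x_{i,t}=1$. Draw $K$ users independently and uniformly. Count the slots in which exactly one of the first two sends 1 and all the others send 0. The expected count is
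$$\sum_t2p_t(1-p_t)^{K-1}\le2\gamma_KT.$$
The $K$ users are distinct with probability at least $1-K^2/N$. Conditioning on this event shows that, for some $I$, the average of $d_I(i,j)$ over distinct $i,j\in V$ is at most
$$\bar d=\frac{2\gamma_KT}{1-K^2/N}.$$
Including the diagonal only lowers the average. Jensen's inequality then gives $\Sigma_I\ge N'^2\kappa^{\bar d}$. Combining this with (12) and $\kappa=w^{-1/2}$ proves part (b). ∎

## Appendix D: Proof of Proposition 1

Replace $a\vee b$ by the integer sum $a+b$, and put $\kappa=q/(1-2q)$.

In Appendix C, the matrix for a slot becomes
$$\begin{pmatrix}W(y_t|0)&\kappa W(y_t|1)\\ \kappa W(y_t|1)&W(y_t|2)\end{pmatrix}.$$
Its determinant is zero for $y_t=1$, and is $q(1-2q)-\kappa^2q^2>0$ otherwise. The proof of Theorem 3(a) therefore applies unchanged and gives the upper bound.

The seed construction and the proof of Lemma 1 also apply unchanged, now with $F(a,b,c)=\kappa^{|b\oplus c|}$. Let $m$ be the least integer with $2^{-m}(1+\kappa)^r\le\eta$. By averaging, some binary $m\times r$ matrix $H$ satisfies
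$$\sum_{u\ne0:\ Hu=0}\kappa^{|u|}\le\eta.$$
Its kernel is $\eta$-separating and has at least $2^{r-m}\ge\frac\eta2\big(\frac2{1+\kappa}\big)^r$ words. This gives the matching lower bound. ∎
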